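\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newtheorem{lab}[prop]{}

\newcommand{\C}{{\mathbb{C}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{\mathsf{\Lambda}}
\newcommand{\scrO}{{\mathscr{O}}}
\newcommand{\scrA}{{\mathscr{A}}}
\newcommand{\scrF}{{\mathscr{F}}}
\newcommand{\scrH}{{\mathscr{H}}}
\newcommand{\scrI}{{\mathscr{I}}}
\newcommand{\scrT}{{\mathscr{T}}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sym}{\mathit{sym}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\setminus}{\smallsetminus}
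\renewcommand{\subset}{\subseteq}
\newcommand{\bil}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title[Spectrahedral size of Schur-Horn coorbitopes]
{Spectrahedral size of Schur-Horn coorbitopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x$ be a real symmetric $n\times n$ matrix. Its coorbitope
$\scrO_x^o$, the convex body polar to its orthogonal conjugacy class,
is known to be a spectrahedron. We study how large a linear matrix
inequality (LMI) for $\scrO_x^o$ has to be. Let $x$ have $k$ fixed
distinct positive eigenvalues, each of multiplicity $d$, all others
being zero. Then the boundary of $\scrO_x^o$ has degree at most
$n^{dk}$, and there is a known LMI of size at most $n^D$, where
$D=dk(k+1)/2$. We prove that every LMI has size at least
$n^{(1-\eps)D}$, if $d$ is large in terms of $\eps$ and the
eigenvalues, and $n$ is large in terms of these data. So the minimal
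size is not polynomial in dimension and degree. It also depends on the
numerical values of the eigenvalues: for suitably clustered ones,
depending on $d$, the exponent drops to at most
$dk(1+\lceil\log_2k\rceil)$. For a nonempty open set of simple spectra
we obtain LMIs of size $2^{O(n\log^2n)}$, where the earlier
constructions have size $2^{\Omega(n^2)}$.
\end{abstract}

\maketitle


\section*{Introduction}

Let the orthogonal group act by conjugation on real symmetric
$n\times n$ matrices. The convex hull $\scrO_x$ of the orbit of $x$ is
called a Schur-Horn orbitope \cite{sss}. If $x_1\ge\cdots\ge x_n$ are
the eigenvalues of $x$, the polar body $\scrO_x^o$ is described by the
inequality $\sum_ix_i\lambda_i(y)\le1$ on the ordered eigenvalues of a
matrix $y$. Kobert and Scheiderer \cite{ks} showed that the orbitopes
in polar representations of connected compact groups are spectrahedra,
and that the same holds for the coorbitopes $\scrO_x^o$ when $x$ has
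rational coordinates. For symmetric matrices, Sanyal and Saunderson
\cite{ss} constructed a linear matrix inequality (LMI) for $\scrO_x^o$
that needs no rationality.

These LMIs are much larger than the degree of the boundary of
$\scrO_x^o$, which is the lower bound given in \cite{ss}. If $x$ has
simple spectrum, the degree is $n!$ and the LMIs have size at least
$2^{n(n-1)/2}$. Our question is whether such an excess is a defect of
the constructions or a property of the convex body.

We show that both cases occur. Let $x$ have $k$ fixed distinct positive
eigenvalues, each of multiplicity $d$, and let all other eigenvalues be
zero. The degree is then at most $n^{dk}$, and the LMI from \cite{ss}
has size of order $n^D$ with $D=dk(k+1)/2$. The same is true of the
LMI from \cite{ks} when the eigenvalues are $k,\dots,2,1$. Our main
result is that this exponent is asymptotically optimal. Given
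$\eps>0$, every LMI for $\scrO_x^o$ has size at least $n^{(1-\eps)D}$
if first $d$ and then $n$ is taken large enough (Theorem \ref{main}).
No symmetry is required of the LMI. In particular, the minimal size is
not bounded by a polynomial in dimension and degree (Corollary
\ref{notpoly}). This remains true for spectra of the form
$(s,s-1,\dots,1,0,\dots,0)$ (Theorem \ref{stair}).

In the other direction, we construct much smaller LMIs when the
eigenvalues cluster like the points of a thin Cantor set (Theorem
\ref{tree}). With the same multiplicities as before, but with
eigenvalues that depend on $d$, the exponent $D$ can be replaced by
$dk(1+\lceil\log_2k\rceil)$. For a nonempty open set of simple spectra
we get size $2^{O(n\log^2n)}$ (Corollary \ref{regular}). It follows
that the minimal size is not constant on the open faces of the Weyl
chamber. Our lower bounds concern matrices $x$ whose rank is small
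compared with $n$, and their thresholds are not explicit. They do not
determine the worst case among all simple spectra.

The main tool for the lower bounds is a passage to the infinite
orthogonal group. A small LMI gives an approximate joint eigenvector in
a representation of $O(n)$ of small degree. In the limit of infinite
multiplicities, positivity of the LMI forces a matrix coefficient of
this vector to have many double zeros. By Schoenberg's theorem
\cite{sch} this coefficient is a bounded analytic function on the unit
disk, and so its zeros bound the degree from below.

Section~1 fixes notation and recalls the known bounds. The reduction to
small degree is carried out in Section~2, and the limit is studied in
Section~3. Section~4 contains the lower bounds, together with a
comparison with earlier work. The small LMIs are constructed in
Section~5, which is independent of Sections 2 to~4. Section~6 gives
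examples and consequences for other polar representations.


\section{Coorbitopes and pencils}

\begin{lab}
Let $\sym(n)$ be the space of real symmetric $n\times n$ matrices, with
inner product $\tr(yy')$, and let $\sym_0(n)$ be the subspace of
matrices of trace zero. The eigenvalues of $y$ are
$\lambda_1(y)\ge\cdots\ge\lambda_n(y)$. Throughout,
$x=(x_1,\dots,x_n)$ is a nonincreasing and nonconstant real vector,
which we identify with a diagonal matrix. The support function of its
orbit is
$$h_x(y)\>=\>\max_{g\in O(n)}\tr(gxg^ty)\>=\>
\sum_{i=1}^nx_i\lambda_i(y).$$
We put
$$\scrO_x^o\>=\>\{y\in\sym_0(n)\colon h_x(y)\le1\}.$$
This is a convex body with $0$ in its interior. Up to scaling, it is
the coorbitope of the traceless part of $x$ in the sense of \cite{ks}.
Let $N(x)$ be the smallest size of an LMI with complex hermitian
matrices whose solution set is $\scrO_x^o$. Lower bounds for $N(x)$
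apply to real symmetric LMIs as well.

We write $[n]=\{1,\dots,n\}$ and $e_1,\dots,e_n$ for the standard
basis. For $Z\subset[n]$ let $P_Z$ be the orthogonal projection onto
the span of the $e_b$ with $b\in Z$. The stabilizer of $x$ in $O(n)$
is denoted $K_x$. Scalars are identified with scalar operators.
\end{lab}

\begin{lab}\label{pencil}
A \emph{pencil for $x$} of size $N$ is a linear map $L$ from $\sym(n)$
to the hermitian $N\times N$ matrices such that $h_x(y)$ is the largest
eigenvalue of $L(y)$, for every $y$. The smallest size of a pencil for
$x$ is $N(x)$. Indeed, a pencil gives the LMI $L(y)\preceq1$.
Conversely, since $0$ is an interior point, any LMI for $\scrO_x^o$ can
be brought into the form $L(y)\preceq1$ without increasing its size.
Comparing gauge functions shows that $h_x(y)$ is the largest eigenvalue
of $L(y)$ for $y\in\sym_0(n)$, and we extend $L$ by $L(I)=\tr(x)$.

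A pencil for $x$ satisfies
\begin{equation}\label{valid}
L(I)=\tr(x),\qquad L(P)\>\preceq\>x_1+\cdots+x_p
\end{equation}
for every orthogonal projection $P$ of rank $p$. Whenever a linear map
$L$ into self-adjoint operators satisfies \eqref{valid}, we write
$$T_u\>=\>L(uu^t),\qquad S(Z)\>=\>L(P_Z)-\sum_{b\in Z}x_b$$
for unit vectors $u\in\R^n$ and subsets $Z\subset[n]$, and
$S(b)=S(\{b\})$. Note that $S$ is additive, that $S([n])=0$, and that
$x_n\preceq T_u\preceq x_1$.
\end{lab}

\begin{lab}\label{known}
We recall the known bounds. Let $Wx$ be the set of permutations of the
vector $x$. The polynomial
$$p_x(y)\>=\>\prod_{x'\in Wx}\Bigl(1-\sum_ix'_i\lambda_i(y)\Bigr)$$
vanishes on the boundary of $\scrO_x^o$. The diagonal matrices in
$\scrO_x^o$ form a polytope with $|Wx|$ facets. So the boundary has
degree $|Wx|$, and $N(x)\ge|Wx|$.

Let $\rho_p(y)$ denote the action of $y$ as a derivation on
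$\E^p\R^n$. Its largest eigenvalue is
$\lambda_1(y)+\cdots+\lambda_p(y)$. Letting the operators
$(x_p-x_{p+1})\rho_p(y)$ act on separate tensor factors, and adding
them to $x_n\tr(y)$, one obtains a pencil for $x$
\cite[Theorem 3.3]{ss}. Omitting the factors with coefficient zero
gives
\begin{equation}\label{upper}
N(x)\>\le\>\prod_{p\colon x_p>x_{p+1}}\binom np.
\end{equation}
If $x$ is integral, the irreducible representation of $gl(n)$ with
highest weight $x$ is a pencil for $x$ as well. This is the
construction of \cite[Theorem 7.2]{ks}. When all differences
$x_p-x_{p+1}$ are $0$ or $1$, it is a direct summand of the previous
pencil.
\end{lab}

The next lemma is an instance of the fact that the kernel of an LMI is
constant on the relative interior of each face \cite{rg}.

\begin{lem}\label{eigen}
Let $L$ be a pencil for $x$, let $g\in O(n)$, and let $w$ be an
eigenvector for the largest eigenvalue of $L(gxg^t)$. Then
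$L(ge_be_b^tg^t)\,w=x_bw$ for all $b\in[n]$.
\end{lem}

\begin{proof}
We may assume $g=I$. For $Z\subset[n]$ put
$A(Z)=x_1+\cdots+x_{|Z|}-L(P_Z)\succeq0$. We have to show
$A([p])w=0$ for all $p$. This is clear for $p=0$ and $p=n$. It holds
when $x_p>x_{p+1}$, because
$$h_x(x)-L(x)\>=\>\sum_{p<n}(x_p-x_{p+1})\,A([p]).$$
Any other $p$ lies between two consecutive indices $p'<p''$ of these
kinds, and $x$ is constant on $(p',p'']$. Therefore
$$A([p])+A\bigl([p']\cup(p,p'']\bigr)\>=\>A([p'])+A([p'']).$$
The right hand side kills $w$, hence so do both summands on the left.
\end{proof}


\section{Reduction to small degree}

An arbitrary pencil has no symmetry. We replace it by an equivariant
object, and record its size in the degree of a distinguished vector.

\begin{dfn}\label{module}
An \emph{$x$-module} is a Hilbert space $\scrH$ with a unitary
representation of $O(n)$ and two linear maps $L,\,L'$ from $\sym(n)$ to
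the bounded self-adjoint operators on $\scrH$, such that:
\begin{itemize}
\item[(a)]
both $L$ and $L'$ satisfy \eqref{valid};
\item[(b)]
$gL(y)g^{-1}=L(gyg^t)$ for $g\in O(n)$, and likewise for $L'$;
\item[(c)]
$L(y)$ commutes with $L'(y')$ for all $y,\,y'$.
\end{itemize}
The operators attached to $L'$ as in \ref{pencil} are denoted $T'_u$
and $S'(Z)$. The \emph{defect} of $v\in\scrH$ is
$$\delta(v)\>=\>\max_{Z\subset[n]}\,
\max\bigl\{\|S(Z)v\|,\ \|S'(Z)v\|\bigr\}.$$
For orthonormal $u,f\in\R^n$ let $X_{u,f}=fu^t-uf^t\in so(n)$. If $v$
is a smooth vector and $b<n$, put $\nu_b(v)=\|X_{e_b,e_n}v\|^2$.
\end{dfn}

In this section we fix $x_1\ge\cdots\ge x_s>0$ and let
$x=(x_1,\dots,x_s,0,\dots,0)\in\R^n$, where $n>s$ varies.

\begin{prop}\label{reduce}
Let $\alpha\ge0$, and assume $N(x)\le n^\alpha$ for infinitely many
$n$. For every $\eta>0$ there are arbitrarily large $n$ for which some
$x$-module contains a smooth $K_x$-fixed unit vector $v$ with
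$$\delta(v)\le\eta\quad\text{and}\quad
\sum_{b=1}^s\nu_b(v)\>\le\>2\alpha+\eta.$$
\end{prop}

\begin{lab}\label{ltwo}
Given a pencil $L_0$ for $x$ of size $N$, let $\scrH$ be the space of
square integrable functions $\phi\colon O(n)\to M_N(\C)$ with
$\phi(-g)=\phi(g)$. Here we use the Haar probability measure and the
Hilbert-Schmidt norm. The group acts by right translation, and
$$(L(y)\phi)(g)=L_0(gyg^t)\,\phi(g),\qquad
(L'(y)\phi)(g)=\phi(g)\,L_0(gyg^t)$$
make $\scrH$ an $x$-module.

Write $\scrH$ as the orthogonal sum of subspaces $\scrH_q$ ($q\ge0$),
where $\scrH_0+\cdots+\scrH_q$ consists of the even polynomial
functions of degree at most $2q$. Let $\pi_q$ be the projection onto
$\scrH_q$. The operators $L(y)$ and $L'(y)$ are self-adjoint and raise
degrees by at most two. So they map $\scrH_q$ into
$\scrH_{q-1}+\scrH_q+\scrH_{q+1}$.

We use standard facts on tensor representations of $O(n)$, see
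\cite[Chapters 7 and 10]{gw}. For fixed $q$ and large $n$, the
irreducible representations that occur in $\scrH_q$ are indexed by the
partitions $\lambda$ of $2q$. The dimension of each of them is a
polynomial in $n$ of degree $2q$. The Casimir operator
$-\sum_{a<b}X_{e_a,e_b}^2$ acts on it by the scalar
\begin{equation}\label{casimir}
\sum_i\lambda_i(\lambda_i+n-2i)\>\le\>2q\,(n+2q).
\end{equation}
\end{lab}

\begin{lem}\label{raise}
For every unit vector $u\in\R^n$, the operators $\pi_{q+1}T_u\pi_q$ and
$\pi_{q+1}T'_u\pi_q$ have norm $O(n^{-1/2})$. The implied constant
depends only on $q$ and $x_1,\dots,x_s$.
\end{lem}

\begin{proof}
We treat $L$, the proof for $L'$ being the same. Let $(y_i)$ be an
orthonormal basis of $\sym(n)$. Since $0\preceq T_u\preceq x_1$,
averaging over the unit sphere gives
$$\frac{L(I)^2+2\sum_iL(y_i)^2}{n(n+2)}\>=\>\int T_u^2\,du
\>\preceq\>x_1\int T_u\,du\>=\>\frac{x_1\tr(x)}n.$$
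Hence $\|\sum_iL(y_i)^2\|=O(n)$.

Let $V\otimes M$ be an isotypic component of $\scrH_q$, where $V$ is
irreducible and the action on $M$ is trivial. There are $O(1)$ such
components, so it suffices to bound the norm of the equivariant map
$$\beta\colon\sym(n)_\C\otimes V\otimes M\to\scrH_{q+1},\qquad
y\otimes\phi\mapsto\pi_{q+1}L(y)\phi.$$
Decompose $\sym(n)_\C\otimes V$, which has dimension $O(n^{2q+2})$,
into orthogonal irreducible summands $V'$. The map $\beta$ vanishes on
$V'\otimes M$ unless $V'$ occurs in $\scrH_{q+1}$. In that case
$\dim V'$ has order $n^{2q+2}$, so there are only $O(1)$ such summands.
Let $\beta'$ be the restriction of $\beta$ to one of these spaces
$V'\otimes M$. By Schur's lemma, $\beta'^*\beta'=1\otimes B$ for an
operator $B\succeq0$ on $M$. For a unit vector $m\in M$ and an
orthonormal basis $(v_l)$ of $V$ we get
$$\dim(V')\,\bil{Bm}m\>\le\>\sum_{i,l}\|L(y_i)(v_l\otimes m)\|^2
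\>=\>O(n)\cdot\dim(V).$$
Thus $\|B\|=O(1/n)$, which proves the lemma.
\end{proof}

\begin{lab}\label{pfreduce}
\textsc{Proof} of Proposition \ref{reduce}.
Let $L_0$ be a pencil of size $N\le n^\alpha$, and form $\scrH$ as in
\ref{ltwo}. Let $\psi(g)$ be the orthogonal projection onto the top
eigenspace of $L_0(gxg^t)$, scaled to have norm one. Then $\psi$ is a
$K_x$-fixed unit vector in $\scrH$. By Lemma \ref{eigen} we have
$S(b)\psi=S'(b)\psi=0$ for all $b$. Put $\psi_q=\pi_q\psi$ and
$\psi_{-1}=0$. Since $\tr\psi(g)\ge1$, pairing $\psi$ with the constant
function $N^{-1/2}I$ shows
\begin{equation}\label{welch}
\|\psi_0\|^2\>\ge\>1/N\>\ge\>n^{-\alpha}.
\end{equation}

Fix $0<\tau<1$ with $\tau(\lfloor\alpha\rfloor+1)>\alpha$, and choose
$q$ such that $n^{-\tau q}\|\psi_q\|^2$ is maximal. By \eqref{welch} we
have $\psi_q\ne0$ and $\tau q\le\alpha$, hence $q\le\alpha$. Moreover
$\|\psi_{q\pm1}\|\le n^{\tau/2}\|\psi_q\|$. The unit vector
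$v=\psi_q/\|\psi_q\|$ is smooth and $K_x$-fixed.

By Lemma \ref{raise}, the components of $S(b)v$ in $\scrH_{q\pm1}$ have
norm $O(n^{-1/2})$. Since $S(b)\psi=0$, the remaining component is
$$\pi_qS(b)v\>=\>-\|\psi_q\|^{-1}\,\pi_qS(b)(\psi_{q-1}+\psi_{q+1}),$$
and its norm is $O(n^{(\tau-1)/2})$. So $\|S(Z)v\|\to0$ for
$Z\subset[s]$, as $n\to\infty$. If $Z$ is disjoint from $[s]$ then
$0\preceq S(Z)\preceq-S([s])\preceq\tr(x)$, and therefore
$\|S(Z)v\|^2\le\tr(x)\,\|S([s])v\|$. The same estimates hold for $S'$.
Hence $\delta(v)\to0$.

Finally, $K_x$ permutes $e_{s+1},\dots,e_n$ transitively. So
\eqref{casimir} gives
$$(n-s)\sum_{b=1}^s\nu_b(v)\>\le\>\sum_{a<b}\|X_{e_a,e_b}v\|^2
\>\le\>2\alpha\,(n+2\alpha),$$
and the second inequality follows for large $n$.
\qed
\end{lab}


\section{Infinite multiplicities}

\begin{lab}\label{setting}
Fix real numbers $1\ge c_1>\cdots>c_k>c_{k+1}=0$. Suppose that the
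following data are given for every $d$ in an infinite subset of $\N$:
a vector $x\in\R^n$ with $x_1\le1$ and $x_n=0$; disjoint intervals
$B_1<\cdots<B_{k+1}$ in $[n]$, each with at least $d$ elements, where
$n\in B_{k+1}$; and a smooth unit vector $v_d$ in an $x$-module. All of
these, including $n$, depend on $d$. We assume, as $d\to\infty$:
\begin{itemize}
\item[(i)]
$\max_{b\in B_j}|x_b-c_j|\to0$ for each $j$;
\item[(ii)]
$v_d$ is fixed by the permutations of each $B_j$, and by the full
orthogonal group on the coordinates in $B_{k+1}$;
\item[(iii)]
$\delta(v_d)\to0$;
\item[(iv)]
for $j\le k$, the common value of $\nu_b(v_d)$ for $b\in B_j$ converges
to a finite limit $\bar\nu_j$.
\end{itemize}
\end{lab}

\begin{prop}\label{limit}
Under these assumptions, $\bar\nu_i\ge2(k+1-i)$ for $i=1,\dots,k$. In
particular, $\bar\nu_1+\cdots+\bar\nu_k\ge k(k+1)$.
\end{prop}

\begin{lab}
The proof takes place in an ultraproduct. Fix a nonprincipal
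ultrafilter on the set of admissible $d$. All limits below are taken
along it. Let $\scrH$ be the Hilbert space ultraproduct of the given
modules. Its elements are bounded sequences $(\phi_d)$, modulo those
with $\lim\|\phi_d\|=0$. Let $v\in\scrH$ be the class of $(v_d)$.

Put $\scrI=[k+1]\times\N$, and call $j$ the \emph{type} of
$(j,l)\in\scrI$. For $d\ge l$ we identify $(j,l)$ with the $l$-th
element of $B_j$. Let $U$ be the euclidean space of finite linear
combinations of the $e_b$ ($b\in\scrI$), and let $U_j\subset U$ be
spanned by the $e_b$ of type $\le j$. Let $G$ be the group of
orthogonal maps of $U$ that fix all but finitely many $e_b$. It acts on
$\scrH$ by unitary operators. We do not claim that this action is
continuous.

Bounded sequences of operators act on $\scrH$. So we have operators
$0\preceq T_u\preceq1$ for unit vectors $u\in U$, and $S(C)$ for finite
sets $C\subset\scrI$. They satisfy $gT_ug^{-1}=T_{gu}$, and
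$S(b)=T_{e_b}-c_j$ if $b$ has type $j$. Also
\begin{equation}\label{lip}
\|T_u-T_w\|\>\le\>|u-w|,
\end{equation}
since $uu^t-ww^t=t(aa^t-bb^t)$ with unit vectors $a,b$ and
$0\le t\le|u-w|$.

Consider the bounded sequences of operators whose $d$-th term lies in
the unital $C^*$-algebra generated by the image of $L$. Let $\scrA$ be
the von Neumann algebra that they generate on $\scrH$. Everything said
for $L$ has a counterpart for $L'$. By \ref{module}(c), the algebra
$\scrA$ commutes with its counterpart.
\end{lab}

\begin{lab}\label{frozen}
We single out the vectors that look like $v$ outside a finite set of
indices. The set $[n]$ is partitioned into $2k+2$ intervals $J$, namely
the $B_j$ and the possibly empty gaps preceding them. For finite
$C\subset\scrI$, let $\scrF_C$ be the set of $\phi\in\scrH$ such that
\begin{itemize}
\item[(a)]
$S(b)\phi=0$ for all $b\in\scrI\setminus C$;
\item[(b)]
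$\phi$ has a representative $(\phi_d)$ with
$\lim\|S(J\setminus C)\phi_d\|=0$ for each of the intervals $J$.
\end{itemize}
Put $Q_d=\sum_JS(J\setminus C)^2$. Condition (b) says that $\phi$ is
killed by the operator given by the sequence $\min(Q_d,1)$. One
implication is clear. For the other, let
$\eta_d=\|\min(Q_d,1)\phi_d\|$ tend to zero, and apply to $\phi_d$ the
spectral projection of $Q_d$ for $[0,\sqrt{\eta_d}]$. This changes
$\phi_d$ by at most $\sqrt{\eta_d}$ once $\eta_d\le1$, and gives a
representative as in (b).

So $\scrF_C$ is the common kernel of a family of elements of $\scrA$.
We have $v\in\scrF_\emptyset$ by (iii). Conditions (a) and (b) show
$\scrF_C\subset\scrF_{C'}$ for $C\subset C'$. If $g\in G$ fixes all
$e_b$ with $b\notin C$, then $g$ preserves $\scrF_C$.

Let $\Pi$ be the projection onto the closure of $\bigcup_C\scrF_C$. It
lies in $\scrA$, commutes with $G$ and fixes $v$. Put
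$$M_u\>=\>\Pi\,T_u\,\Pi,$$
and define $M'_u$ from $L'$ in the same way. Then $M_u$ commutes with
$M'_w$ for all $u,w$, and both families are $G$-equivariant.
\end{lab}

The following lemma is the central step. Inequality \eqref{valid}
controls only the mean of a spectral measure, but with infinite
multiplicities it controls the support.

\begin{lem}\label{support}
Let $1\le j\le k$, and let $u\in U$ be a unit vector. The spectral
measure of $M_u$ at $v$ is supported in $[c_j,1]$ if $u\in U_j$, and in
$[0,c_{j+1}]$ if $u\perp U_j$. The same holds for $M'_u$.
\end{lem}

\begin{proof}
Let $u\in U_j$. Let $\Gamma\subset G$ be the group of type-preserving
permutations that move only indices of type $>j$. It fixes $u$ and $v$.
So the $\Gamma$-fixed vectors in $\Pi\scrH$ form a closed
$M_u$-invariant subspace containing $v$. It suffices to show
$\bil{(T_u-c_j)\phi}\phi\ge0$ for every $\phi$ in this subspace.

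For given $d$ put $p=\max B_j$ and $Z=(p,n]$. We apply \eqref{valid} to
the projection $P_{[p]}-uu^t$ and use $S([p])=-S(Z)$. For large $d$
this gives
\begin{equation}\label{slack}
T_u-x_p+S(Z)\>\succeq\>0.
\end{equation}
We will approximate $\phi$ by vectors on which the last term is small.

Given $\eps>0$, choose $C$ and $\psi\in\scrF_C$ with
$\|\phi-\psi\|<\eps$. Let $(\psi_d)$ be a representative as in
\ref{frozen}(b), and let $C_0$ be the set of elements of type $>j$ in
$C$. Since $Z$ is a union of intervals $J$, the sequence $S(Z)\psi_d$
represents $S(C_0)\psi$. Choose $\sigma_1,\dots,\sigma_m\in\Gamma$ such
that the sets $\sigma_aC_0$ are pairwise disjoint, and put
$$\bar\psi_d\>=\>\frac1m\sum_{a=1}^m\sigma_a\psi_d.$$
Its class $\bar\psi$ satisfies $\|\phi-\bar\psi\|<\eps$, because $\phi$
is $\Gamma$-fixed. The operator $S(Z)$ commutes with each $\sigma_a$,
so
$$\lim\,\bil{S(Z)\bar\psi_d}{\bar\psi_d}\>=\>\frac1{m^2}\sum_{a,a'}
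\bil{\sigma_a\psi}{S(\sigma_aC_0)\,\sigma_{a'}\psi}.$$
For $a\ne a'$ the set $\sigma_{a'}^{-1}\sigma_aC_0$ is disjoint from
$C$, so $S(\sigma_aC_0)\sigma_{a'}\psi=0$ by \ref{frozen}(a). Only the
terms with $a=a'$ remain, and \eqref{slack} gives
$$\bil{(T_u-c_j)\bar\psi}{\bar\psi}\>\ge\>
-\frac1m\,\bil{S(C_0)\psi}\psi.$$
Now let $m\to\infty$, and then $\eps\to0$.

If $u\perp U_j$, put $p=\min B_{j+1}$ and $Z=[p-1]$. Applying
\eqref{valid} to $P_Z+uu^t$ gives $x_p-T_u-S(Z)\succeq0$. The same
argument, with permutations of the indices of type $\le j$, proves the
second assertion.
\end{proof}

\begin{lem}\label{double}
For $1\le j\le k$ there is a constant $\kappa$ such that
$$|\bil{gv}v|\>\le\>\kappa\,|w-gw'|^2$$
for all $g\in G$ and all unit vectors $w\in U_j$ and $w'\perp U_j$.
\end{lem}

\begin{proof}
Choose a real smooth function $\chi$ with compact support that equals
$1$ on $[c_j,1]$ and $0$ on $[0,c_{j+1}]$. Put $F_u=\chi(M_u)$ and
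$F'_u=\chi(M'_u)$. By Lemma \ref{support}, the operators $F_w$ and
$F'_w$ fix $v$, while $F_{gw'}$ and $F'_{gw'}$ kill $gv$. The primed
operators commute with the unprimed ones, so
$$\bil{gv}v\>=\>\bil{F_wF'_w\,gv}v\>=\>
\bil{(F_w-F_{gw'})(F'_w-F'_{gw'})\,gv}v.$$
For self-adjoint $A,B$ one has $\|e^{itA}-e^{itB}\|\le|t|\,\|A-B\|$.
By Fourier inversion and \eqref{lip}, each of the two differences
therefore has norm $O(|w-gw'|)$.
\end{proof}

\begin{lab}\label{schoenberg}
Recall Schoenberg's theorem \cite[Theorem 2]{sch}. Let
$\varphi\colon[-1,1]\to\R$ be continuous, and assume that
$\varphi(\bil w{w'})$ is a positive semidefinite kernel on the unit
sphere of $\R^m$, for every $m$. Then $\varphi(z)=\sum_{l\ge0}a_lz^l$
with $a_l\ge0$ and $\sum_la_l<\infty$.
\end{lab}

\begin{lab}
\textsc{Proof} of Proposition \ref{limit}.
Fix $i\le k$ and a unit vector
$$u\>=\>\sum_{j=i}^{k+1}u_j\,e_{(j,1)}$$
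with all $u_j>0$ and $u_i^2>\frac12$. Put $f_l=e_{(k+1,l)}$ for
$l\ge2$, and let $R_\theta=\exp(\theta X_{u,f_2})\in G$. By (ii) and
(iv) we have
\begin{equation}\label{speed}
\|R_\theta v-v\|\>\le\>\gamma\,|\theta|,\qquad
\gamma\>=\>\sum_{j=i}^ku_j\sqrt{\bar\nu_j}.
\end{equation}

Let $H\subset G$ be the subgroup that acts trivially on the orthogonal
complement of the span of $u,f_2,f_3,\dots$. By (ii), the stabilizer of
$u$ in $H$ fixes $v$. The group $H$ is transitive on pairs of unit
vectors in this span with a given inner product. So there is a real
function $\varphi$ with
$$\bil{gv}{g'v}\>=\>\varphi(\bil{gu}{g'u})\qquad(g,g'\in H).$$
In particular $\varphi(\cos\theta)=\bil{R_\theta v}v$, and $\varphi$ is
continuous by \eqref{speed}. By \ref{schoenberg} and $\varphi(1)=1$, it
extends to an analytic function on the unit disk with $|\varphi|\le1$.

We locate some of its zeros. For $i\le j\le k$ put
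$$p_j=u_i^2+\cdots+u_j^2,\qquad z_j=1-1/p_j=\cos\theta_j,$$
where $0<\theta_j<\pi$. The $z_j$ are distinct points of $(-1,0)$. Let
$w\in U_j$ be the normalized projection of $u$ to $U_j$. The projection
of $R_{-\theta}w$ to $U_j$ equals $(1-p_j+p_j\cos\theta)\,w$. Hence
$w'=R_{-\theta_j}w$ is orthogonal to $U_j$, and Lemma \ref{double}
gives
$$|\varphi(\cos\theta)|\>\le\>\kappa\,|w-R_\theta w'|^2\>\le\>
\kappa\,|\theta-\theta_j|^2.$$
So $\varphi$ vanishes at least to second order at each $z_j$. Dividing
by the corresponding Blaschke product and using the maximum principle,
we obtain
$$\varphi(z)\>\le\>\prod_{j=i}^k\Bigl(\frac{z-z_j}{1-z_jz}\Bigr)^2
\qquad(0\le z\le1).$$
At $z=1$ the right hand side has value $1$ and derivative
$2\sum_j\frac{1+z_j}{1-z_j}=2\sum_j(2p_j-1)$. On the other hand,
\eqref{speed} says $1-\varphi(\cos\theta)\le\gamma^2\theta^2/2$.
Letting $\theta\to0$ we conclude
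$$\gamma^2\>\ge\>2\sum_{j=i}^k(2p_j-1).$$
As $u_i\to1$, the left hand side tends to $\bar\nu_i$ and the right
hand side to $2(k+1-i)$.
\qed
\end{lab}


\section{Lower bounds}

\begin{thm}\label{main}
Let $c_1>\cdots>c_k>0$ and $\eps>0$. For $d\ge1$ and $n>dk$, let
$x\in\R^n$ have the entries $c_1,\dots,c_k$, each repeated $d$ times,
followed by zeros. Put $D=dk(k+1)/2$. There is $d_0$, depending on
$c_1,\dots,c_k$ and $\eps$, such that for every $d\ge d_0$ the
inequalities
$$n^{(1-\eps)D}\>\le\>N(x)\>\le\>n^D$$
hold for all sufficiently large $n$.
\end{thm}

\begin{proof}
By \eqref{upper} we have $N(x)\le\prod_{j=1}^k\binom n{jd}\le n^D$. For
the lower bound we may assume $c_1=1$ and $\eps<1$. Suppose that the
assertion is false. Then there are infinitely many $d$ for each of
which $N(x)\le n^{(1-\eps)D}$ holds for infinitely many $n$. For every
such $d$, Proposition \ref{reduce} with $\eta=1/d$ gives some
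$n\ge d(k+1)$ and a vector $v_d$. Let $B_1,\dots,B_{k+1}$ be the level
sets of $x$. Conditions \ref{setting}(i)--(iii) hold, and
$$\frac1d\sum_{b=1}^{dk}\nu_b(v_d)\>\le\>(1-\eps)\,k(k+1)+\frac1{d^2}.$$
After passing to a subsequence, (iv) holds with
$\sum_j\bar\nu_j\le(1-\eps)k(k+1)$. This contradicts Proposition
\ref{limit}.
\end{proof}

\begin{cor}\label{notpoly}
No polynomial in the dimension of $\scrO_x^o$ and the degree of its
boundary bounds $N(x)$ for all $x$. This remains true when $x$ is
required to be integral.
\end{cor}

\begin{proof}
Take $c_j=k+1-j$ and $\eps=\frac12$ in Theorem \ref{main}, with
$k\ge2$ arbitrary. Dimension and degree are at most $n^{dk}$, while
$N(x)\ge(n^{dk})^{(k+1)/4}$ for suitable $d$ and all large $n$.
\end{proof}

\begin{rem}
Saunderson, Parrilo and Willsky \cite[Theorem 1.4]{spw} determined the
minimal LMI size for the convex hull of $SO(n)$, for its polar, and for
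the nuclear norm ball of real square matrices. Their lower bounds count
the facets of a diagonal section, as in \ref{known}. For the euclidean
ball, lower bounds beyond the degree were proved by Kummer \cite{ku},
and Li and Shu \cite{ls} found the exact size of real LMIs. These
bounds are linear in the dimension. Raghavendra, Ryder, Srivastava and
Weitz \cite{rrsw} proved by a counting argument that some hyperbolicity
cones need exponential size. Oliveira \cite{ol} gave superpolynomial
bounds for explicit hyperbolicity cones, under a hypothesis from
algebraic complexity theory. For Schur-Horn coorbitopes we know of no
earlier bound that is superpolynomial in the degree.

Two ingredients of our proof adapt familiar ideas. Inequality
\eqref{welch} is the argument behind the Welch bound \cite{we}. Moving
finitely many indices to infinity by permutations, as in Lemma
\ref{support}, is a standard device in de Finetti theorems and in
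Olshanski's work on infinite-dimensional classical groups \cite{os}.
\end{rem}

The gap between size and degree does not require multiple nonzero
eigenvalues:

\begin{thm}\label{stair}
Let $x=(s,s-1,\dots,1,0,\dots,0)\in\R^n$, so that the boundary of
$\scrO_x^o$ has degree at most $n^s$. For every $C\ge1$ there is $s_0$
such that, for every $s\ge s_0$, we have $N(x)\ge n^{Cs}$ for all
sufficiently large $n$.
\end{thm}

\begin{proof}
Suppose not, and fix an integer $k>12C$. For every $d$ we can choose
$s\ge4kd^3$ such that $N(x)\le n^{Cs}$ for infinitely many $n$. Replace
$x$ by $x/s$. Proposition \ref{reduce} gives $n\ge s+d$, an $x$-module
$\scrH$ and a smooth $K_x$-fixed unit vector $v\in\scrH$ with
$\delta(v)\le1/d$ and $\sum_{b\le s}\nu_b(v)\le3Cs$.

Put $m=\lfloor s/2k\rfloor$. For $j=1,\dots,k$, the interval
$\bigl((2j-2)m,\,(2j-1)m\bigr]$ contains at least $s/(4kd)$ disjoint
intervals of length $d$. Let $B_j$ be one of them on which the sum of
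the $\nu_b(v)$ is smallest. With $B=B_1\cup\cdots\cup B_k$ we then have
$$\sum_{b\in B}\nu_b(v)\>\le\>12Ckd.$$
Put $B_{k+1}=(s,n]$. The entries of $x$ vary by at most $d/s$ on each
$B_j$. Entries from different $B_j$ differ by at least $m/s\ge1/(4k)$.

We now make $v$ symmetric. Let $\Gamma$ be the product of the symmetric
groups of $B_1,\dots,B_k$. The space
$\scrH\otimes(\C^n)^{\otimes kd}$ is an $x$-module, with $L$ and $L'$
acting on the first factor. Put $\xi=\bigotimes_{b\in B}e_b$ and
$$v_d\>=\>|\Gamma|^{-1/2}\sum_{\sigma\in\Gamma}
\sigma v\otimes\sigma\xi.$$
For fixed $b\in B_j$, the $2|\Gamma|$ vectors $\sigma\xi$ and
$X_{e_b,e_n}\sigma\xi$ are distinct standard basis tensors. Hence $v_d$
is a unit vector, and
$$\nu_b(v_d)\>=\>1+\frac1d\sum_{a\in B_j}\nu_a(v).$$
The operators $\sigma^{-1}S(Z)\sigma$ and $S(\sigma^{-1}Z)$ differ by a
scalar of modulus at most $kd^2/s$, and likewise for $S'$. So
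$\delta(v_d)\le1/d+kd^2/s\le2/d$. After passing to a subsequence, all
assumptions of \ref{setting} hold, and $\sum_j\bar\nu_j\le k+12Ck$.
This is smaller than $k(k+1)$, contradicting Proposition \ref{limit}.
\end{proof}


\section{Small spectrahedral representations}

In Theorem \ref{main} the eigenvalues are fixed before the multiplicity
grows. We now show that this order matters.

\begin{lab}\label{treedef}
Let $2\le s\le n$. Consider a rooted tree $\scrT$ of nonempty
intervals, with root $[s]$ and depth $r\ge1$. Each node that is not a
leaf is the disjoint union of two children, a left and a right
subinterval. Put $\epsilon_B=-1$ if $B$ is a right child, and
$\epsilon_B=1$ for all other nodes. Call positive weights
$(w_B)_{B\in\scrT}$ \emph{separated} if
$$w_B\><\>\frac{w_A}{8s^2}\qquad\text{whenever $B$ is a child of }A.$$
Given such weights, let
\begin{equation}\label{cantor}
x\>=\>\sum_{B\in\scrT}\epsilon_Bw_B\mathbf1_B\ \in\ \R^n,
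\end{equation}
where $\mathbf1_B$ is the indicator vector of $B$. Along any path below
a node $B$, the weights of the proper descendants add up to less than
$w_B$. So $x$ is positive on $[s]$, constant on the leaves, and
strictly decreasing from one leaf to the next. The linear map
$(w_B)\mapsto x$ is onto the span of the indicator vectors of the
leaves. Hence the vectors \eqref{cantor} form a nonempty open subset of
this span.
\end{lab}

\begin{thm}\label{tree}
If $x$ is given by \eqref{cantor} with separated weights, then
$\scrO_x^o$ is described by a real symmetric LMI of size at most
$$\prod_{B\in\scrT}\binom n{|B|}\>\le\>n^{s(r+1)}.$$
\end{thm}

\begin{lab}\label{construct}
Here is the construction. Put $V=\bigotimes_{B\in\scrT}\E^{|B|}\R^n$,
and let $\rho_B(y)$ be the action of $y$ as a derivation on the factor
indexed by $B$. Let $B$ be a child of $A$. For $Z\subset[n]$ consider
the operator
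$$E_Z\>=\>\sum_{b\in Z}a_b^*\otimes a_b$$
on the factors indexed by $A$ and $B$. Here $a_b^*$ is exterior
multiplication by $e_b$, and $a_b$ is its adjoint. These are the
raising operators of skew Howe duality \cite{ho}. The anticommutation
relations give
\begin{equation}\label{sltwo}
E_Z^*E_Z\>=\>E_ZE_Z^*+\rho_B(P_Z)-\rho_A(P_Z).
\end{equation}
By the Cauchy-Schwarz inequality, $E_Z$ has norm at most
$\sqrt{(|A|+1)|B|}\le s$ on $V$.

Let $V_0\subset V$ be the common kernel of the operators $E_{[n]}$,
taken over all pairs of a node $A$ and a child $B$. It is an
$O(n)$-invariant subspace. It contains the unit vector
$v_0=\bigotimes_B\bigwedge_{b\in B}e_b$, because $B\subset A$ for each
such pair. Let $L(y)$ be the compression to $V_0$ of
$$\sum_{B\in\scrT}\epsilon_Bw_B\,\rho_B(y).$$
We will show that $L$ is a pencil for $x$.

Fix $p\in[n]$, put $p_B=|B\cap[p]|$, and let
$$D_B\>=\>\epsilon_B\bigl(p_B-\rho_B(P_{[p]})\bigr).$$
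These operators on $V$ are diagonal in the standard basis, with integer
entries. Let $|D_B|$ be the absolute value of $D_B$, and let
$D_B^-=\frac12(|D_B|-D_B)$ be its negative part. For the root we have
$D_{[s]}^-=0$.
\end{lab}

\begin{lem}\label{child}
If $B$ is a child of $A$ and $\phi\in V_0$, then
$\bil{D_B^-\phi}\phi\le2s^2\,\bil{|D_A|\phi}\phi$.
\end{lem}

\begin{proof}
Write $\phi=\sum_{a,t}\phi_{a,t}$, where $\rho_A(P_{[p]})$ and
$\rho_B(P_{[p]})$ act on $\phi_{a,t}$ by $a$ and $t$. The operator
$E_{[p]}$ changes $(a,t)$ to $(a+1,t-1)$, while $E_{(p,n]}$ preserves
$(a,t)$. So $E_{[n]}\phi=0$ implies
$$E_{[p]}\,\phi_{a,t}\>=\>-E_{(p,n]}\,\phi_{a+1,t-1}$$
for all $a,t$. Using \eqref{sltwo} and the norm bound, we get
\begin{align}
(t-a)\,\|\phi_{a,t}\|^2&\>\le\>s^2\,\|\phi_{a+1,t-1}\|^2,\label{left}\\
(a-|A|+|B|-t)\,\|\phi_{a,t}\|^2&\>\le\>s^2\,\|\phi_{a-1,t+1}\|^2.
\label{right}
\end{align}
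If $B$ is the left child then $p_B=\min(|B|,p_A)$. Since $t\le|B|$, the
operator $D_B^-$ acts on $\phi_{a,t}$ by $\max(0,\,t-p_A)$. If $B$ is
the right child then $p_B=\max(0,\,p_A-|A|+|B|)$. Since $t\ge0$, the
operator $D_B^-$ then acts by $\max(0,\,p_A-|A|+|B|-t)$.

Put $\mu=\sum_{a\ne p_A}\sum_t\|\phi_{a,t}\|^2$, and note that
$\mu\le\bil{|D_A|\phi}\phi$. The components with $a=p_A$ contribute at
most $s^2\mu$ to $\bil{D_B^-\phi}\phi$, by \eqref{left} in the first
case and by \eqref{right} in the second. The other components
contribute at most $s\mu$.
\end{proof}

\begin{lab}
\textsc{Proof} of Theorem \ref{tree}.
Let $\phi\in V_0$. Every node has at most two children, and the weights
are separated. So Lemma \ref{child} gives
$$2\sum_Bw_B\bil{D_B^-\phi}\phi\>\le\>\sum_Aw_A\bil{|D_A|\phi}\phi.$$
This means that $\sum_Bw_B\bil{D_B\phi}\phi\ge0$. Hence
$L(P_{[p]})\preceq x_1+\cdots+x_p$ for every $p$. Clearly
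$L(I)=\tr(x)$.

Let $y$ be diagonal with nonincreasing entries. Then $y$ is a multiple
of $I$ plus a nonnegative combination of the $P_{[p]}$, and so
$L(y)\preceq h_x(y)$. On the other hand $L(y)v_0=h_x(y)\,v_0$. By
equivariance, $h_x(y)$ is the largest eigenvalue of $L(y)$ for all
$y\in\sym(n)$.

The size of this pencil is at most $\dim(V)$. Nodes of equal depth are
disjoint, which gives $\sum_B|B|\le s(r+1)$.
\qed
\end{lab}

\begin{cor}\label{regular}
For every $n\ge2$ there is a nonempty open set of strictly decreasing
vectors $x\in\R^n$ for which
$$n!\>\le\>N(x)\>\le\>n^{n\lceil\log_2n\rceil}.$$
\end{cor}

\begin{proof}
Take $s=n$ and a tree of depth $\lceil\log_2n\rceil$ whose leaves are
singletons. The root contributes the factor $1$ in Theorem \ref{tree}.
The lower bound is the one from \ref{known}.
\end{proof}

\begin{rem}
This open set contains rational points, to which
\cite[Theorem 7.2]{ks} applies. By Weyl's dimension formula, an
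irreducible representation of $gl(n)$ with strictly decreasing highest
weight has dimension at least $2^{n(n-1)/2}$. The tensor product used
in \cite{ss} contains such a representation. So Corollary \ref{regular}
improves on both constructions by more than any fixed power.
\end{rem}


\section{Examples}

\begin{example}
Let $k=2^r$ with $r\ge3$. Consider the vectors with $k$ distinct
positive entries, each repeated $d$ times, followed by zeros. They lie
in one open face of the Weyl chamber, and the boundaries of their
coorbitopes all have the same degree. Let $x$ be the one with entries
$k,\dots,1$. Let $x'$ be given by \eqref{cantor} with separated
weights, for the tree of depth $r$ with $k$ leaves of length $d$. For
any $\eps>0$, if first $d$ and then $n$ is large, we have
$$N(x)\>\ge\>n^{(1-\eps)\,dk(k+1)/2},\qquad
N(x')\>\le\>n^{dk(r+1)}.$$
Already for $k=8$ the exponents are $(1-\eps)36d$ and $32d$. Their ratio
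is unbounded as $k$ grows.
\end{example}

\begin{example}
Let $x$ be as in Theorem \ref{main}. On $(\E^d\R^n)^{\otimes k}$, let
$c_j\rho_d(y)$ act on the $j$-th factor, and let $M(y)$ be the sum of
these $k$ operators. All numbers $\sum_ix'_i\lambda_i(y)$ with
$x'\in Wx$ are eigenvalues of $M(y)$. So $p_x(y)$ divides
$\det(1-M(y))$, the determinant of a monic real symmetric linear matrix
of size at most $n^{dk}$. The excess in Theorem \ref{main} is therefore
entirely due to the requirement that the other factors of the
determinant do not vanish in the interior of $\scrO_x^o$. It cannot be
detected by lower bounds for determinantal representations of multiples
of $p_x$.
\end{example}

\begin{example}
The lower bounds of Theorems \ref{main} and \ref{stair} carry over to
other classical polar representations. For hermitian matrices over the
complex numbers or the quaternions, it suffices to restrict an LMI to
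the real matrices.

Next let $x\ge0$, and consider the set of real, complex or quaternionic
$n\times n$ matrices $y$ with $\sum_ix_i\sigma_i(y)\le1$, where the
$\sigma_i(y)$ are the singular values. This is the coorbitope of $x$
for the two-sided unitary action. An LMI of size $N$ for it restricts
to a linear map $L$ on $\sym(n)$ such that $L(y)$ has largest
eigenvalue $h_x(y)$ for all $y\succeq0$. Since
$h_x(y+I)=h_x(y)+h_x(I)$, the top eigenspace of $L(y)$ for such $y$
meets the top eigenspace of $L(I)$ nontrivially. So the compression of
$L$ to the latter space is a pencil for $x$, and $N\ge N(x)$.

Over $\R$ and $\C$, the exponent $D$ in Theorem \ref{main} is again
asymptotically correct. Indeed, an LMI of size at most $(2n)^D$ is
obtained by applying the construction in \ref{known} to the hermitian
matrix
$\bigl(\begin{smallmatrix}0&y\\y^*&0\end{smallmatrix}\bigr)$.
\end{example}

\begin{rem}
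The estimate in Lemma \ref{raise} uses that the rank of $x$ stays fixed
as $n$ grows. We do not know whether $N(x)$ is superpolynomial in $n!$
for $x=(n,n-1,\dots,1)$.
\end{rem}


\end{document}
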